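# Enumerating Pattern Matches up to Symmetry with ML Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A backtracking matcher can be guided by an oracle that predicts whether a partial match of a pattern Q extends to a full match in a graph G. Such a matcher lists mappings. It therefore reports each subgraph isomorphic to Q once per automorphism of Q, up to k! times for a k-vertex pattern. We ask whether the same oracle can list the subgraphs without paying for these repetitions.

With randomization, it can. For an error-free oracle, any pattern and any fixed matching order, we give a Monte Carlo algorithm that lists each subgraph once, with polynomial delay, without being told the automorphisms. For an arbitrary oracle, given generators of the relevant automorphism groups, the time is linear in the number of leaves of the search tree *up to symmetry*, times 1/α and a polynomial in the input size. With high probability, the recall is then at most α below that of full backtracking. Under standard complexity assumptions, the results fail for vertex sets, for homomorphisms, and if no loss of subgraphs is allowed.

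## 1 Introduction

Graph pattern matching asks for the occurrences of a pattern Q in a graph G. An occurrence can be a *match*, which is an embedding of Q into G, or a *copy*, which is a subgraph of G isomorphic to Q. Every copy has |Aut(Q)| matches. For a fixed pattern this is a constant, but it is exponential when the pattern is part of the input. One copy of a star with 20 identical leaves has more than 10¹⁸ matches.

Recent work [1] equips the matcher VF3 [7] with an ML model M that predicts whether a partial match can be completed. Its algorithm $\mathsf{VF3}^N_M$ prunes whatever M rejects, and is output polynomial when M is error-free. That work introduces the problem in terms of subgraphs, but its algorithms and bounds count matches. Measured against copies, $\mathsf{VF3}^N_M$ takes factorial time even with a perfect model.

Is an oracle for partial matches enough to list the *copies* efficiently?

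**Challenges.** There are three obstacles.

*(1) Symmetry breaking.* The usual remedy keeps only the lexicographically least match of each copy [10, 17]. But M only says whether some completion exists. Whether a least one exists remains NP-hard when M is error-free.

*(2) Inner nodes.* Visiting one search node from each symmetry class is too slow. A single k-clique has 2ᵏ inequivalent partial matches.

*(3) Errors.* A learned model creates dead ends, and it may answer differently on equivalent partial matches.

**A probing approach.** We do not traverse the search tree. We take a known leaf, apply a random automorphism, cut the result at a random depth, and append a random vertex. We then follow M down to a leaf. If that leaf is new up to symmetry, we repeat the process recursively below the appended vertex.

**Contributions and organization.**

*(1) Hardness of symmetry breaking* (Section 2). We prove the claim in obstacle (1).

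*(2) Algorithms* (Section 3). Algorithm Sym takes generators of automorphism groups as input. Algorithm LazySym discovers automorphisms as it runs.

*(3) Performance guarantees* (Section 4). Both algorithms are Monte Carlo and store the leaves they find.

- With an error-free oracle, LazySym lists all copies with polynomial delay (Theorem 6).
- With any oracle, Sym runs in time L·poly/α, where L counts the leaves of the tree of $\mathsf{VF3}^N_M$ up to symmetry. It loses at most α in recall (Theorem 4, Corollary 5). No independence, monotonicity or invariance of the predictions is assumed.
- Three natural strengthenings are impossible under standard assumptions (Theorem 2).

Section 5 covers related work and Section 6 lists open questions. Full proofs are in the Appendix.

## 2 Copies, Search Trees, and Symmetry

**Matches and copies.** As in [1], graphs are directed and have vertex and edge labels. An undirected edge stands for two opposite arcs. The graph G has a set V of n vertices, and the connected pattern Q has k vertices, where 2 ≤ k ≤ n.

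A *match* is an injective map h from the vertices of Q to V that preserves labels and sends edges to edges with the same label. Its *copy* is the subgraph formed by the images of the vertices and edges of Q. Matches g and h have the same copy iff g⁻¹h ∈ Aut(Q). Let N be the number of copies.

**Oracles.** Fix a matching order u₁, …, u_k, and let U_j = {u₁, …, u_j}. A *prefix* of depth |ρ| = j is a map ρ: U_j → V. We write ρ[i] for its restriction to U_i, and ρ+v for its extension by u_{j+1} ↦ v. A prefix is *valid* if it extends to a match.

An *oracle* M is any Boolean function on prefixes. It is *error-free* if it accepts exactly the valid ones. A call to M costs one step, as does drawing a uniform integer from a range of size at most n.

**Search trees.** A prefix *passes* if it is injective, preserves labels and edges on its domain, and is accepted by M. The *search tree* T consists of the prefixes ρ such that ρ[1], …, ρ[|ρ|] all pass. Its root is the empty prefix ∅.

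This is the tree that $\mathsf{VF3}^N_M$ traverses. Any other deterministic pruning rule can be folded into M, so our results also apply to the trees of VF3 and of the variant $\mathsf{VF3}^O_M$ in [1].

Leaves of depth k are *surviving matches*, and the other leaves are *dead ends*. The *survival rate* of a copy is the fraction of its matches that survive.

**Symmetry.** A *symmetry system* is a list of groups Γ₀, …, Γ_k such that Γ_j ≤ Γ_k ≤ Aut(Q) and every element of Γ_j maps U_j onto U_j. In the *full system*, Γ_j contains all automorphisms of Q that do so. Generators of the full system can be computed in time quasipolynomial in |Q|, independently of G [4].

Prefixes y and y′ of depth j are *equivalent* if y′ = yσ for some σ ∈ Γ_j. Let **L** be the number of equivalence classes that contain a leaf of T. For the full system and an error-free oracle, L = max(N, 1).

Let Γ_{j,d} be the subgroup of Γ_j that fixes U_d pointwise. Given generators, the Schreier–Sims method computes these subgroups and their coset representatives, tests membership, and samples uniform elements, all in polynomial time [19].

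**Example 1:** Let Q = G = K_k and let M be error-free. Then T has k! leaves, and 2ᵏ classes of nodes under the full system. The constraints h(u₁) < … < h(u_k) leave one node in each class. Yet L = 1. □

Counting the remaining vertices would repair this example. In general, no efficient look-ahead is exact unless P = NP.

**Proposition 1:** *It is NP-hard to decide whether a prefix extends to the lexicographically least match of some copy, even on a family of instances where validity is decidable in polynomial time.* □

**Proof sketch:** Add a wildcard to each part of a multicolored clique instance, so that every clique extends. Then order the vertices so that the lexicographic constraint excludes the wildcards. □

## 3 Probing with ML Oracles

### 3.1 Algorithm Sym

Sym takes Q, G, the matching order, generators of a symmetry system, and parameters α ∈ (0,1] and δ ∈ (0,1). It sets

$$R=\left\lceil k(k+1)\,n\,\alpha^{-1}\ln (k n^k/\delta)\right\rceil ,$$

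creates an empty global list K, and calls Search(∅).

```
Procedure Search(x)
1. if x is not in T then return;
2. y := x;  while y has a child in T do y := its first child;
3. if y is equivalent to a leaf in K then return;
4. append y to K;  if |y| = k then output the copy of y;
5. if |x| = k then return;
6. for each g in K from y onward, including leaves appended meanwhile, do
7.     repeat R times: Search(Probe(x, g));

Procedure Probe(x, g)
1. d := |x|;  j := |g|;
2. draw independently and uniformly
       τ from Γ_{j,d},  i from {d, ..., min(j, k−1)},  v from V;
3. return (gτ)[i] + v;
```

**Figure 1: Procedures Search and Probe**

By induction, every leaf appended during Search(x) extends x, and every probe made by that call strictly extends x. Hence the calls on the stack have distinct depths.

### 3.2 Algorithm LazySym

LazySym needs no generators. It keeps a group Γ, initially trivial, and works in *phases*. Let p = 1 + ⌊log₂ k!⌋. A phase runs Sym from scratch with failure parameter δ/p, with Γ_k = Γ, and with Γ_j trivial for j < k.

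Suppose that line 4 is about to append a match y, and K already holds a match g with the same copy. Then g⁻¹y is an automorphism outside Γ. LazySym adds it to the generators of Γ and starts a new phase. It halts when a phase runs to completion. A dictionary shared by all phases suppresses copies that have already been output.

## 4 Performance Guarantees

An algorithm is *output polynomial* if its time is polynomial in the sizes of its input and output. It has *polynomial delay* if the time before, between and after its outputs is polynomial in the input size. Its *recall* is the fraction of the N copies that it outputs.

### 4.1 Negative Results

The algorithms in the next theorem may be randomized and may call the oracle. They must succeed within their time bound with probability at least 2/3.

**Theorem 2:**

*(a) Unless Clique, parameterized by solution size, has a bounded-error FPT algorithm, no output-polynomial algorithm lists the distinct vertex sets of the matches, even with an error-free oracle.*

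*(b) Unless NP ⊆ BPP, no output-polynomial algorithm lists one homomorphism Q → G from each Aut(Q)-orbit, given a matching order and an error-free oracle for extending its prefixes to homomorphisms.*

*(c) Unless NP ⊆ BPP, no algorithm given the full system outputs, for every oracle, all copies of positive survival rate in time polynomial in the input size and L.* □

Part (b) shows that listing orbits with a prefix oracle is hard in general, so the positive results must use injectivity. Part (c) explains the threshold α.

**Proof sketch:** For (a), we hide an independent set in one of 2ᵗ possible vertex sets. For (b), we hide satisfying assignments behind one large orbit that makes all short prefixes valid. For (c), the oracle helps only below one secret ordering of a clique. □

### 4.2 Positive Results

Fix an equivalence class C = hΓ_k of matches. For a prefix ρ, let a(ρ) be the fraction of survivors among the members of C that extend ρ, or 0 if no member extends ρ. Note that a(ρ) > 0 implies ρ ∈ T.

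A leaf g *covers* ρ if ρ is a prefix of gσ for some σ ∈ Γ_{|g|}. The key lemma says that the known leaves jointly have a good chance of probing an uncovered prefix on the way to C.

**Lemma 3:** *Let |x| < k and 0 < θ < a(x). Let K′ be a nonempty set of leaves that extend x, none of them in C. Call ρ* good *if it extends x, no leaf of K′ covers it, and a(ρ) ≥ a(x) − θ. Then*

$$\sum_{g\in K'}\Pr[\mathrm{Probe}(x,g)\text{ is good}]\ \ge\ \frac{\theta}{kn}.\qquad\square$$

**Proof sketch:** Follow a random member of C from x until it leaves the covered prefixes. By injectivity, its last covered prefix is at least as likely to arise from a random image of a leaf that covers it. □

**Theorem 4:** *For every oracle and every symmetry system given by generators, the following hold.*

*(a) At every moment, Sym has made at most 1 + kR|K| calls to Search, and |K| ≤ L. In total it makes*

$$O\big(L\cdot k^4n^2\alpha^{-1}(k\log n+\log(1/\delta))\big)$$

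*oracle calls. Its time is L/α times a polynomial in the input size and log(1/δ).*

*(b) With probability at least 1 − δ, Sym outputs every copy of survival rate at least α.*

*(c) Every output is a copy. With the full system, no copy is output twice.* □

**Proof sketch:** Each leaf is probed by at most k calls. For (b), Lemma 3 shows that a call on an uncovered prefix of C almost always finds C or makes a deeper call of the same kind. □

**Corollary 5:** *Let N ≥ 1, and let r be the fraction of all matches that $\mathsf{VF3}^N_M$ returns. With probability at least 1 − δ, Sym has recall at least r − α. If M rejects no valid prefix, then Sym with α = 1 has recall 1 with probability at least 1 − δ.* □

**Proof:** All copies have equally many matches, so r is the mean survival rate. If a fraction f of the copies have rate at least α, then r ≤ f + α. If M rejects no valid prefix, every rate is 1. Apply Theorem 4(b). □

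**Theorem 6:** *For every oracle, LazySym outputs only copies, and none twice. With probability at least 1 − δ, it outputs every copy of survival rate at least α. Its time is (N + F)/α times a polynomial in the input size and log(1/δ), where F is the number of dead ends of T.*

*If M is error-free and α = 1, then LazySym lists all N copies with probability at least 1 − δ. With buffered output, its delay is polynomial in the input size and log(1/δ).* □

**Proof sketch:** Each new phase at least doubles |Γ|, so there are at most p phases. Apply Theorem 4 to each. □

*Remark.* On any family of instances where prefix validity is decidable in polynomial time, Theorem 6 gives an oracle-free Monte Carlo algorithm that lists the copies with polynomial delay.

## 5 Related Work

**Matching with oracles.** The oracle model and the error-free output-polynomial bound for matches come from [1]. Recent enumeration bounds for fixed patterns, such as [6], suppress factors that depend on Q, and |Aut(Q)| is such a factor. Here the pattern is part of the input and the output is measured in copies.

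**Symmetry in search.** Puget [17] and Grochow and Kellis [10] remove the symmetries of injective assignments with ordering constraints. Canonical augmentation [15] and symmetric reverse search [18] keep one representative of each class of partial objects. Without problem-specific look-ahead, these methods pay for classes of *nodes*. Theorem 4 pays only for classes of *leaves*, which can be exponentially fewer (Example 1). The price is randomization and memory.

**Set oracles.** For clique patterns and an error-free oracle, our task becomes, after complementing sets, that of learning a uniform hypergraph. Angluin and Chen [3] give a bound exponential in the edge size, and Balkanski et al. [5] give polynomial bounds for bounded degree. Meeks [16] lists size-k witnesses from a decision oracle with overhead exponential in k.

This work concerns what lies beyond that case: (1) arbitrary and unknown groups, (2) a fixed matching order, and (3) arbitrary oracle errors. For general patterns, set queries are unavailable. On the instances of Theorem 2(a), validity is easy, yet it is NP-hard to decide whether a vertex set contains a copy or lies within one.

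Dead ends also change the problem. If Q and G are cliques and M tests independence in a set system of rank k, the leaf classes are the maximal independent sets. Lawler et al. [12] showed that these have no deterministic output-polynomial listing unless P = NP. Sym finds the largest ones in time linear in L, up to polynomial factors, without having to find the rest.

**Borrowed ideas.** Truncating and completing known solutions is a standard device in enumeration [8, 11], as is buffering the output. The count in Lemma 3 is in the spirit of Lubell's chain argument [13]. Reading automorphisms off coinciding leaves is an idea from McKay's isomorphism algorithm [14]. Anders and Schweitzer [2] study randomized exploration of symmetric search trees for isomorphism testing.

## 6 Conclusion

An error-free oracle for partial matches suffices to list distinct subgraphs with randomized polynomial delay. For an arbitrary oracle and known symmetries, the search need only pay for leaves up to symmetry, at a small loss in recall.

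Our polynomial factors are not optimized, and we report no experiments. For general patterns, we leave open whether Theorem 6 can be made deterministic, and whether it can be achieved in polynomial space.

## Appendix

We use the following standard fact [9]. Given a graph X whose vertices are partitioned into nonempty parts X₁, …, X_t, it is NP-hard to decide whether X has a clique with one vertex in each part. Clique reduces to this problem by an FPT reduction with parameter t. The same holds with "independent set" in place of "clique with one vertex in each part", again with one vertex per part.

### Proof of Proposition 1

We may assume that each X_i is independent. Form G by adding vertices z₁, …, z_t and c to X. Join z_i to every other vertex outside X_i, and join c to every other vertex. Give all vertices the same label, and let Q = K_{t+1}.

The graph G is (t+1)-partite, with parts X_i ∪ {z_i} and {c}. Any clique extends to a (t+1)-clique by adding z_i or c for each part it misses. So a prefix is valid iff it is injective and its image is a clique.

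Order the vertices so that z₁ < … < z_t < c, followed by the vertices of X. The least match of a copy is its increasing match. The prefix u₁ ↦ c extends to an increasing match iff X has a t-clique. □

### Proof of Theorem 2

**(a)** We reduce from the independent set problem above. We may assume that each X_i is a clique.

Let Q be X with label i on X_i, plus a universal vertex of label 0. The graph G has one vertex of label 0. For each i ≥ 1, its vertices of label i are |X_i| − 1 *ordinary* vertices and two further vertices a_i and b_i. All pairs in G are adjacent, except the pairs a_i b_i and the pairs a_i a_j.

A match sends X_i to a clique. It therefore uses all ordinary vertices and exactly one of a_i, b_i for each i. So there are at most 2ᵗ vertex sets.

If a match uses all the a_i, their preimages form an independent set with one vertex per part. Conversely, given such an independent set, mapping it to the a_i and the rest of X to ordinary vertices gives a match.

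Validity is easy to decide. Take any injective partial map that preserves labels and edges. For each i where it uses neither a_i nor b_i, some vertex of X_i is unmapped, and we send that vertex to b_i. Send all remaining vertices to unused ordinary vertices or to the vertex of label 0, according to their labels. No nonadjacent pair has been added to the image, so the result is a match. Thus all such partial maps are valid, and no others are.

An output-polynomial algorithm would now decide the instance in time poly(2ᵗ, |X|), with the oracle simulated.

**(b)** A system of binary constraints on typed variables is a homomorphism problem. The pattern has a vertex for each variable, labeled by its type, and an arc for each constraint, labeled by its relation. The graph has a vertex for each value of each type, and an arc for each allowed pair of each relation.

Given a 3CNF formula φ on x₁, …, x_m, use these variables:

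- bits a_i and b_i, and pairs p_i, q_i ∈ {0,1}², for each i;
- a switch s ∈ {on, off};
- for each clause, a variable c of its own type, whose value is ∗ or a satisfying assignment of that clause.

Impose these conditions, each of which is a conjunction of binary constraints:

- p_i = (a_i, b_i) and q_i = (b_i, a_i);
- the two entries of p_i agree iff s = on, and likewise for q_i;
- c = ∗ iff s = off;
- if c ≠ ∗ and x_i occurs in its clause, then a_i and b_i both equal the value that c gives to x_i.

Add a one-valued variable joined to all the others by trivial constraints. The matching order starts with this variable, followed by a₁, …, a_m.

For each i, swapping a_i with b_i and p_i with q_i is an automorphism of Q. The solutions with s = off have a_i ≠ b_i for all i, and there is exactly one for each choice of a₁, …, a_m. They form a single orbit. The solutions with s = on correspond to the satisfying assignments of φ. They lie in other orbits, because every automorphism fixes s.

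Prefix validity is easy to decide. A correctly typed prefix that stops at or before a_m extends with s = off. A longer prefix has at most one completion for each value of s, and both can be checked.

Run the supposed algorithm for its time bound on an output of one homomorphism. Answer "unsatisfiable" iff it halts without listing a solution with s = on. This answer is correct with probability at least 2/3, so NP ⊆ BPP.

**(c)** By [20], NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3CNF formula φ with probability at least 1/2.

We start from the standard reduction used in [1, Proposition 1]. The pattern is a clique with one distinctly labeled vertex per clause. The graph has one vertex, with that label, per satisfying assignment of each clause, and consistent assignments are adjacent. For uniquely satisfiable φ there is exactly one match.

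Add j = |φ| universal vertices with a common new label to both graphs, and put them first in the matching order. Now Aut(Q) is the symmetric group on these j vertices, so the full system is easy to write down. There is exactly one copy, and it reveals the satisfying assignment.

For each of the j! valid prefixes π of depth j, let M_π accept ρ iff ρ is valid and either |ρ| ≤ j or ρ extends π. Its tree has one surviving match and one class of dead ends, so L = 2. The supposed algorithm therefore outputs the copy within B = poly(|φ|) steps with probability at least 2/3.

Let M₀ accept exactly the injective, label-preserving prefixes of depth at most j. This oracle is computable in polynomial time. Fix the random choices of the algorithm. Its first B steps with M₀ and with M_π coincide unless the run with M₀ queries an extension of π. This happens for at most B values of π.

Averaging over π, the run with M₀ outputs the copy with probability at least 2/3 − B/j!. This is at least 1/2 for large φ. □

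### Proof of Lemma 3

Let d = |x| and Δ = Γ_{k,d}. Since a(x) > 0, some h₀ ∈ C extends x. As h₀ is injective, h₀σ extends x iff σ fixes U_d pointwise. So the members of C that extend x form the set h₀Δ. Let h′ be uniform in this set.

*(1) Weights.* Let m_i be the number of distinct restrictions to U_i of elements of Δ. Then 1 = m_d ≤ m_{d+1} ≤ … ≤ m_k.

In any permutation group, the elements with a given restriction form a coset of a pointwise stabilizer, so all restrictions are equally likely. Since h₀ is injective, distinct restrictions give distinct prefixes. Hence h′[i] is uniform over m_i values.

*(2) Exits.* Call a prefix *covered* if some leaf of K′ covers it. Prefixes of covered prefixes are covered. The prefix h′[d] = x is covered, because K′ is nonempty. The match h′ is not covered, because K′ contains no member of C. So there is a unique i with d ≤ i < k such that h′[i] is covered and h′[i+1] is not. Call h′[i+1] the *exit* of h′.

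If ρ is a possible exit, then h′ has exit ρ iff h′ extends ρ. This has probability w(ρ) = 1/m_{|ρ|}. Summing over the possible exits gives

$$\sum_\rho w(\rho)=1,\qquad \sum_\rho w(\rho)\,a(\rho)=a(x).$$

Let W be the total weight of the good exits. Every other exit has a(ρ) < a(x) − θ. Thus a(x) ≤ W + (a(x) − θ), and so W ≥ θ.

*(3) Probing an exit.* Let ρ = ρ′+v be an exit, with |ρ′| = i. Since ρ′ is covered, ρ′ = (gσ)[i] for some g ∈ K′ and σ ∈ Γ_j, where j = |g| ≥ i. Both g and gσ extend x, and g is injective. Therefore σ ∈ Γ_{j,d}.

The group Γ_{j,d} is a subgroup of Δ, so its elements have at most m_i restrictions to U_i. A uniform τ ∈ Γ_{j,d} thus agrees with σ on U_i with probability at least 1/m_i ≥ 1/m_{i+1} = w(ρ). Independently, Probe(x, g) picks this i and this v with probability at least 1/(kn). So it returns ρ with probability at least w(ρ)/(kn).

Summing over the good exits gives at least W/(kn) ≥ θ/(kn). □

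### Proof of Theorem 4

**(a)** The leaves in K are pairwise inequivalent, so |K| ≤ L. A leaf g is used in line 7 only by calls of depth less than k that were on the stack when g was appended. There are at most k such calls, and each makes R probes from g. Every call except the first comes from a probe. This gives the bound 1 + kR|K|.

Lines 1 and 2 make at most k + kn oracle calls.

For line 3, we key each leaf y of depth j by the lexicographically least word among the yσ with σ ∈ Γ_j. This key can be computed greedily. Suppose the elements that minimize the first i letters form a coset σΓ_{j,i}. Since y is injective, a unique image of u_{i+1} minimizes the next letter. The elements with that image form a coset of Γ_{j,i+1}, which we find from the coset representatives. With the keys stored in a trie, line 3 takes polynomial time. The stated totals follow.

**(b)** Fix a class C with a(∅) ≥ α. Put

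$$\theta=\frac{\alpha}{k+1},\qquad \varepsilon=\exp\!\Big(-\frac{R\theta}{kn}\Big)\le\frac{\delta}{kn^k}.$$

At a given moment, call x *fresh* if no leaf currently in K covers x and a(x) ≥ α − |x|θ.

*Claim.* Condition on any history that ends with a call Search(x) on a fresh x of depth d. Then the probability that K contains no member of C when this call returns is at most (k − d)ε.

We use downward induction on d. Freshness gives a(x) ≥ θ > 0, so x ∈ T. The leaf y of line 2 is not equivalent to any leaf of K, since such a leaf would cover x. Hence y is appended. If d = k, then y = x ∈ C and the claim holds.

Now let d < k, so that a(x) ≥ 2θ. Let ρ₁, ρ₂, … be the probes made by this call itself. Let q_t be the probability that ρ_t is fresh when drawn, conditioned on the entire history before the draw. Let E be the event that none of these probes is fresh and that K contains no member of C when the call returns.

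Consider an outcome in E, and let K′ be the set of leaves appended during the call. Lemma 3 applies to this set. A prefix that is good for K′ has three properties:

- No leaf of K′ covers it.
- No leaf appended before the call covers it, since that leaf would also cover x.
- Its depth exceeds d, and its value of a is at least α − (d+1)θ.

So every good prefix was fresh throughout the call. Hence, if the t-th probe was made from g, then q_t is at least the mass that the distribution Probe(x, g) gives to the good prefixes. Each g ∈ K′ was used for R probes. By Lemma 3, every outcome in E satisfies

$$\sum_t q_t\ \ge\ \frac{R\theta}{kn}.$$

Define

$$Z_t=\mathbf 1[\rho_1,\dots,\rho_t\text{ were not fresh}]\cdot e^{q_1+\dots+q_t},$$

and keep it constant after the last probe. Since (1 − q)e^q ≤ 1, this is a nonnegative supermartingale with Z₀ = 1. By (a), the number of probes is bounded. On E, the final value is at least 1/ε. Markov's inequality gives Pr[E] ≤ ε.

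If some probe is fresh, apply the induction hypothesis to the call on the first such probe. Its depth is at least d + 1, so it misses C with conditional probability at most (k − d − 1)ε. Adding the two bounds proves the claim.

Initially K is empty, so ∅ is fresh. Hence C is missed with probability at most kε ≤ δ/nᵏ. There are at most nᵏ classes of matches. So with probability at least 1 − δ, Sym finds every class with a(∅) ≥ α.

Finally, the matches of a copy are a disjoint union of classes. If the copy has survival rate at least α, one of these classes has a(∅) ≥ α.

**(c)** Leaves of depth k are matches. With the full system, two matches are equivalent iff they have the same copy. □

### Proof of Theorem 6

Every added generator is an automorphism outside the current Γ, so it at least doubles |Γ|. Hence there are at most p phases, and each uses a legitimate symmetry system. All outputs are copies, and the shared dictionary prevents repetitions.

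*Completeness.* Conditioned on the earlier phases, a phase is an initial segment of a run of Sym. It is the last phase only if it is the whole run. By Theorem 4(b), the probability that a given phase is the last one and misses a copy of survival rate at least α is at most δ/p. A union bound over the phases gives δ.

*Time.* Within a phase, K holds at most one match per copy and at most F dead ends. Suppose that t distinct copies have been found so far. By Theorem 4(a), all phases together have made at most p(1 + kR(t + F)) calls to Search, where R is computed with δ/p. Each call and each update of Γ takes polynomial time. Since t ≤ N and N + F ≥ 1, the time bound follows.

*Delay.* Let M be error-free and α = 1. Every survival rate is then 1. The only possible dead end is the root, so F ≤ 1. Hence there is an explicit polynomial P in the input size and log(1/δ) such that, whenever exactly t copies have been found, at most (t+1)P steps have elapsed.

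So after sP + 1 steps, either at least s copies have been found or the algorithm has halted. Place the copies in a queue as they are found, print the s-th after step sP + 1, and empty the queue on halting. The delay is O(P). □
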